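\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{Equilibrium Selection in Two-Action Replicator Equations on Networks Using One Gain and One Aggregate Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zino, Ye, Calafiore, and Rizzo gave sufficient conditions under which an adaptive gain steers a homogeneous population playing a $2\times2$ game to a desired state. They left open how far these conditions can be relaxed, how to reach mixed states in coordination games, and how to treat heterogeneous networks. We study these questions for a policymaker who observes only the overall fraction of adopters and applies one gain to all communities. For consensus, we keep their controller and their sign conditions on the adaptation rate, and we find necessary and sufficient conditions on every strongly connected network with self-loops. For mixed targets, we propose a controller that uses no information on the game or the network. With an incentive paid per action, it drives the fraction of adopters to any target in $(0,1)$ with a bounded gain, in every smooth two-action game and from every interior state. The gain converges under a reciprocity condition, which holds for analytic potential games and for well-mixed populations with arbitrary payoff matrices. Raising one payoff entry at a time also suffices for a common payoff matrix on an undirected network with self-loops, for all but finitely many targets. For a single community, no game and no mixed target is excluded. Finally, we exhibit a directed network of three communities on which no control law can reach the target with a convergent gain, unless all communities start from the same state.
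\end{abstract}

\section{Introduction}\label{sec:introduction}

Population games describe many individuals who interact strategically and revise their actions over time~\cite{Sandholm2010}. When revisions are driven by imitation, the standard model is the replicator equation~\cite{Taylor1978}. Its outcome may be undesirable: cooperation may disappear, an obsolete norm may persist, or too many users may crowd onto one resource. The \emph{equilibrium selection} problem asks for incentives that lead the population to a prescribed state. In practice, they must be designed with little knowledge of the payoffs.

Building on~\cite{Zino2023}, Zino, Ye, Calafiore, and Rizzo~\cite{Zino2025} approached this problem through adaptive control. They consider one homogeneous population playing a $2\times2$ game. A gain $g$ is added to one payoff entry and evolves as $\dot g=\phi(x)g$, where $x$ is the fraction of adopters of the first action. They give sufficient conditions on $\phi$ for reaching a locally stable consensus and for stabilizing an unstable one~\cite[Theorems 1--3]{Zino2025}. They also regulate $x$ to a mixed set-point in dominant-strategy and anti-coordination games~\cite[Theorems 4--5]{Zino2025}, with a design that depends on the class of the game. Their open questions include the relaxation of these conditions, set-point regulation in coordination games, and heterogeneous populations on networks.

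Several other works are related. The adaptive-gain approach has been carried over to the logit dynamics in~\cite{Gavin2025}. Uncontrolled imitation on networks is studied in~\cite{Madeo2015,Como2021}, and adaptive interventions with a matrix of gains are designed in~\cite{Shakarami2022} for pseudo-gradient play in network games. The information structure closest to ours is that of Morimoto, Kanazawa, and Ushio~\cite{Morimoto2013}, who subsidize a heterogeneous, well-mixed population on the basis of aggregate observations. They allow any number of actions. However, their target must correspond to exactly one equilibrium of the uncontrolled dynamics, a sign condition on the payoffs must hold, and the subsidy must exceed a payoff-dependent threshold. They list other targets and unknown payoffs as open problems.

Here we consider any finite number of communities, each with its own size, revision rate, and payoffs. We keep the resources of the policymaker as small as in~\cite{Zino2025}: there is one measurement, the overall fraction of adopters, and one gain, common to everybody. This creates two difficulties. First, the communities keep evolving while the measured fraction is constant, and this unobserved motion may have many equilibria. Second, the incentive loses its effect when every community is close to a consensus of its own, and this can happen exactly at the target.

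Our contribution is threefold. First, on strongly connected networks with self-loops, and under the sign conditions on $\phi$ used in~\cite{Zino2025}, we characterize the conformity gain controllers that solve the two consensus problems (Theorems~\ref{th:reaching} and~\ref{th:stabilization}). The threshold on $\phi$ is set by the community that is least attached to the status quo and does not depend on the network.

Second, and mainly, we introduce one controller for set-point regulation that does not depend on the game. Provided that the incentive reaches every community (Assumption~\ref{a:channel}), it achieves the target with a bounded gain in every smooth two-action game (Theorem~\ref{th:regulation}). Under a further reciprocity condition, the gain converges and the population approaches a set of equilibria (Theorem~\ref{th:main}). Corollary~\ref{cor:cases} verifies both assumptions for several classes of networks. In the single-community setting of~\cite{Zino2025}, it covers every payoff matrix and every mixed target, including coordination games.

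Third, we show that reciprocity cannot simply be dropped. On a directed triangle, no control law achieves the target $1/2$ with a convergent gain from an asymmetric interior state (Proposition~\ref{prop:impossible}).

Our proofs borrow several ideas. Arguing separately for bounded and divergent adaptive parameters is classical in high-gain adaptive control~\cite{Ilchmann1993}, and Theorem~\ref{th:regulation} belongs to that tradition. A proportional--integral loop around a gradient flow is a continuous version of the method of multipliers~\cite{Hestenes1969,Centorrino2026}. Our Lyapunov function contains a state-dependent multiplier, as in~\cite{Fletcher1970}. We combine it with the {\L}ojasiewicz inequality~\cite{Lojasiewicz1963}, as is done for multiplier methods with adaptive penalties in~\cite{Bolte2018}, after a square-root change of variables as in~\cite{Akin1979}. What we add is a scaling of the adaptation, and an analysis, that remain valid where the incentive loses its effect.

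Section~\ref{sec:model} describes the model, and Section~\ref{sec:control} introduces the controllers and the three problems. These are solved in Sections~\ref{sec:reaching}--\ref{sec:setpoint}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Population Games and Replicator Equation on Networks}\label{sec:model}

\subsection{Replicator equation}

The population consists of $N\geq1$ communities, with masses $m_i>0$ summing to one and revision rates $\lambda_i>0$. Each individual plays action $1$ or action $2$. We let $x_i\in[0,1]$ be the fraction of community $i$ that plays action $1$, so that the overall fraction of adopters is
\begin{equation}
y=\sum_{i=1}^N m_ix_i .
\end{equation}
In community $i$, the payoff of action $1$ exceeds that of action $2$ by $f_i(x)$. A scalar gain $g$ changes this difference by $g\,h_i(x)$, and we call $h$ the \emph{incentive channel}. The controlled replicator equation is
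\begin{equation}\label{eq:replicator}
\dot x_i=\lambda_ix_i(1-x_i)\big(f_i(x)+g\,h_i(x)\big),\qquad i=1,\dots,N.
\end{equation}
Throughout, $f_i$ and $h_i$ are continuously differentiable on a neighborhood of $[0,1]^N$, and initial conditions are \emph{interior}, that is, $x(0)\in(0,1)^N$. In terms of $z_i=\ln\big(x_i/(1-x_i)\big)$, \eqref{eq:replicator} reads
\begin{equation}\label{eq:logit}
\dot z_i=\lambda_i\big(f_i(x)+g\,h_i(x)\big).
\end{equation}

We fix $F>0$ such that $|f_i|\leq F$ on $[0,1]^N$ for all $i$. This bound is used only in the analysis. The symbol $\|\cdot\|$ is the maximum norm. The letters $c$ and $C$, without index, denote positive constants that may change from line to line. They may depend on the solution under study, but not on time.

\subsection{Network matrix games}

Our main examples are replicator equations on graphs~\cite{Madeo2015}.

\begin{definition}[Network matrix game]\label{def:network}
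Community $i$ has payoff matrix
\begin{equation}
A_i=\begin{bmatrix}a_i&b_i\\c_i&d_i\end{bmatrix},\qquad \alpha_i:=a_i-c_i,\quad \beta_i:=b_i-d_i .
\end{equation}
Its members meet those of community $j$ with probability $W_{ij}$, where $W$ is row-stochastic. They face action $1$ with probability $\xi_i=\sum_jW_{ij}x_j$, and hence
\begin{equation}
f_i(x)=\alpha_i\xi_i+\beta_i(1-\xi_i).
\end{equation}
The network is \emph{strongly connected} if $W$ is irreducible, \emph{undirected} if $m_iW_{ij}=m_jW_{ji}$ for all $i,j$, and \emph{well mixed} if $W_{ij}=m_j$ for all $i,j$. It has \emph{self-loops} if $W_{ii}>0$ for all $i$.
\end{definition}

Community $i$ plays a coordination game if $\beta_i<0<\alpha_i$, an anti-coordination game if $\alpha_i<0<\beta_i$, and a dominant-strategy game if $\alpha_i\beta_i>0$. Different communities may belong to different classes. The model of~\cite{Zino2025} is the case $N=1$, $\lambda_1=1$.

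\section{Closed-loop Control Scheme}\label{sec:control}

\subsection{Adaptive-gain controllers}

The policymaker cannot tell the communities apart and modifies all payoff matrices in the same way.

\begin{definition}[Incentive channels]\label{def:channels}
We distinguish three channels.
\begin{itemize}
\item The \emph{conformity channel} adds $g>0$ to every $d_i$, so $h_i=-(1-\xi_i)$.
\item The \emph{single-entry channel} adds $g$ to every $a_i$ if $g\geq0$, and $|g|$ to every $c_i$ if $g<0$, so $h_i=\xi_i$.
\item The \emph{flat channel} pays $g$ for playing action $1$ if $g\geq0$, and $|g|$ for playing action $2$ if $g<0$, so $h_i=1$.
\end{itemize}
\end{definition}

In the notation of~\cite{Zino2025}, the first channel is the control matrix $G^{(4)}$, and the second uses $G^{(1)}$ or $G^{(3)}$ according to the sign of $g$. The third makes sense for any payoff functions $f_i$.

For consensus we use the law of~\cite{Zino2025}, fed with the aggregate measurement:
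\begin{equation}\label{eq:first_order}
\dot g=\phi(y)g,\qquad g(0)>0 .
\end{equation}
We assume that the adaptation rate $\phi$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1]$.

This law cannot reach a mixed target from almost all initial conditions in a coordination game, even for $N=1$ and whichever entry is controlled. Indeed, $g$ keeps its sign, so the incentive always favors the same action. A population that starts in the uncontrolled basin of attraction of that action still converges to it. For a target $\bar y\in(0,1)$, we therefore set $e=y-\bar y$ and propose
\begin{equation}\label{eq:controller}
\dot\kappa=|e|\kappa,\qquad \dot w=-\kappa e,\qquad u=w-\kappa^2e,\qquad g=\sinh u,
\end{equation}
with any $\kappa(0)\geq1$ and $w(0)\in\mathbb R$. The internal variable $\kappa$ obeys a law of the form of \eqref{eq:first_order}, but it is not paid to the players. It tunes a proportional--integral loop, whose proportional coefficient $\kappa^2$ grows faster than its integral coefficient $\kappa$.

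\begin{lemma}\label{lemma:posed}
With either controller, \eqref{eq:replicator} has a unique solution for all $t\geq0$, and $x(t)\in(0,1)^N$. Under \eqref{eq:controller}, $|w(t)|\leq|w(0)|+\kappa(t)$.
\end{lemma}
\begin{proof}
The vector fields are locally Lipschitz for $x\in(0,1)^N$. The bound on $w$ follows from $|\dot w|=\dot\kappa$. Since $\phi(y)$ and $e$ are bounded, all controller variables are bounded on bounded time intervals. By \eqref{eq:logit}, so are the $z_i$.
\end{proof}

\subsection{Problem formulation}

We state the three problems of~\cite{Zino2025} in terms of $y$. A controller, with its own initial state fixed, \emph{solves} a problem if the stated limits hold for every interior $x(0)$.

\begin{problem}[Consensus reaching]\label{pr:1}
Obtain $y(t)\to0$ and $g(t)\to0$.
\end{problem}

\begin{problem}[Consensus stabilization]\label{pr:2}
Obtain $y(t)\to0$ and $g(t)\to\bar g$ for some finite $\bar g>0$.
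\end{problem}

\begin{problem}[Set-point regulation]\label{pr:3}
Given $\bar y\in(0,1)$, obtain $y(t)\to\bar y$ and $g(t)\to\bar g$ for some $\bar g\in\mathbb R$.
\end{problem}

In Problem~\ref{pr:3}, the sign of $\bar g$ tells which action is eventually subsidized. The designer does not need to know it in advance.

We will repeatedly use Barbalat's lemma~\cite[Lemma 8.2]{Khalil2002}: a uniformly continuous function on $[0,\infty)$ whose improper integral converges tends to zero.

\section{Consensus Reaching Problem}\label{sec:reaching}

This section and the next share the following setting.

\begin{assumption}\label{a:consensus}
The game is a network matrix game on a strongly connected network with self-loops. It is controlled through the conformity channel by \eqref{eq:first_order}.
\end{assumption}

The obstacle is the undesired consensus $x=\mathbf 1$, near which few encounters earn the incentive. As in~\cite{Zino2025}, we compare the growth of $g$ with the decay of $1-x_i$. On a network, the comparison is decided by
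\begin{equation}
\phi^*:=\min_i\lambda_i\alpha_i .
\end{equation}

\begin{lemma}\label{lemma:threshold}
Let Assumption~\ref{a:consensus} hold and let $\phi(1)>0$.
\begin{enumerate}
\item If $\phi(1)\geq\phi^*$, then $x(t)\to\mathbf 0$ along every solution for which $g$ is nondecreasing and unbounded.
\item If $\phi(1)<\phi^*$, then, for each $g(0)>0$, $x(t)\to\mathbf 1$ whenever $x(0)$ is close enough to $\mathbf 1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\omega_i=g(1-x_i)$. Then
\begin{equation}\label{eq:omega}
\dot z_i=\lambda_i\Big(f_i-\sum_jW_{ij}\omega_j\Big),\qquad
\frac{d}{dt}\ln\omega_i=\phi(y)-x_i\dot z_i .
\end{equation}

For item 1, note that $\phi(y(t))\geq0$, and let $K=2F/\min\{W_{ij}:W_{ij}>0\}$. Suppose first that $\omega_j\geq K$ for some $j$ at some time. Since $W_{jj}>0$, \eqref{eq:omega} shows that $\omega_j$ increases whenever $\omega_j\geq K$, so this inequality persists. Every $i$ with $W_{ij}>0$ then has $\dot z_i\leq-\lambda_iF$, whence $x_i\to0$ and $\omega_i\to\infty$. Repeating the argument along the paths of the strongly connected network gives $x\to\mathbf 0$.

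It remains to exclude that $\omega_j<K$ for all $j$ and $t$. In that case $\|\mathbf 1-x\|\leq K/g\to0$. Hence $\phi(y)\to\phi(1)>0$, the gain grows exponentially, and $\|\mathbf 1-x\|$ is integrable. Choose $i$ with $\lambda_i\alpha_i=\phi^*$. Since $f_i(\mathbf 1)=\alpha_i$ and $\phi$ is Lipschitz near $1$, for large $t$ we have
\begin{equation*}
\frac{d}{dt}\ln\omega_i\geq\phi(1)-\phi^*-C\|\mathbf 1-x\|+\tfrac12\lambda_iW_{ii}\omega_i .
\end{equation*}
Dropping the last term and integrating shows that $\omega_i$ is bounded away from zero. Keeping it then shows that $\omega_i\to\infty$, a contradiction.

For item 2, the second expression in \eqref{eq:omega} is a continuous function of $(x,\omega)$, with value $\phi(1)-\lambda_i\alpha_i<0$ at $(\mathbf 1,\mathbf 0)$. Thus there is $\varepsilon>0$ such that, in the region where $\|\mathbf 1-x\|\leq\varepsilon$ and $\|\omega\|\leq\varepsilon$, we have $\phi(y)>0$ and $\frac{d}{dt}\ln\omega_i\leq-c$ for all $i$. There, both $\omega_i$ and $1-x_i=\omega_i/g$ decrease exponentially. Solutions that start in this region stay in it, and $x\to\mathbf 1$.
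\end{proof}

\begin{theorem}\label{th:reaching}
Let Assumption~\ref{a:consensus} hold, and let $\delta\in(0,1)$ be such that $f_i(x)<0$ for all $i$ and all $x\in[0,1]^N$ with $y\leq\delta$. Suppose that $\phi<0$ on $[0,\delta)$ and $\phi>0$ on $(\delta,1]$. Then the controller solves Problem~\ref{pr:1} if and only if $\phi(1)\geq\phi^*$.
\end{theorem}
\begin{proof}
Necessity is item 2 of Lemma~\ref{lemma:threshold}. For sufficiency, compactness gives $\delta'\in(\delta,1)$ such that $f_i\leq-c$ for all $i$ whenever $y\leq\delta'$. If $y(t)>\delta'$ for all $t$, then $g$ increases exponentially, and item 1 of Lemma~\ref{lemma:threshold} gives $y\to0$, which is absurd. So $y\leq\delta'$ at some time. From then on $\dot z_i\leq-\lambda_ic$ for all $i$, and $y\to0$. Finally, $\phi(y)\to\phi(0)<0$ yields $g\to0$.
\end{proof}

\begin{remark}
For $N=1$ and $\lambda_1=1$, Theorem~\ref{th:reaching} contains \cite[Theorem 1]{Zino2025}, whose third condition amounts to $\phi(1)>\alpha_1$. On a network, the threshold is a minimum over the communities and involves neither $W$ nor the masses. It is therefore enough to know an upper bound on $\lambda_i\alpha_i$ for one community. Below the threshold, the controller fails on an open set of initial conditions.
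\end{remark}

\begin{remark}
For the innovation gain controller of \cite[Theorem 2]{Zino2025}, which has $h_i=-\xi_i$, the hypotheses on $\delta$ and on the sign of $\phi$ suffice on any network. They imply $\beta_i=f_i(\mathbf 0)<0$, and the bound $\dot z_i\leq\lambda_i\max\{\alpha_i-g,\beta_i\}$ replaces Lemma~\ref{lemma:threshold} in the proof above.
\end{remark}

\section{Consensus Stabilization Problem}\label{sec:stabilization}

We now make no assumption on the payoff matrices, so the desired consensus may be unstable.

\begin{theorem}\label{th:stabilization}
Let Assumption~\ref{a:consensus} hold, and suppose that $\phi>0$ on $(0,1]$. Then the controller solves Problem~\ref{pr:2} if and only if
\begin{equation}\label{eq:dini}
\phi(1)\geq\phi^*\qquad\text{and}\qquad\int_0^1\frac{\phi(r)}{r}\,dr<\infty .
\end{equation}
\end{theorem}
\begin{proof}
The gain is increasing, and it is bounded if and only if $\int_0^\infty\phi(y)\,dt$ is finite.

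Assume \eqref{eq:dini}. If $g$ were unbounded, Lemma~\ref{lemma:threshold} would give $x\to\mathbf 0$. Then \eqref{eq:replicator} would give $\dot y\leq-y$ after some time $T$, and so
\begin{equation*}
\int_T^\infty\phi(y)\,dt\leq\int_T^\infty\phi(y)\frac{-\dot y}{y}\,dt=\int_0^{y(T)}\frac{\phi(r)}{r}\,dr<\infty,
\end{equation*}
a contradiction. Hence $g$ has a finite positive limit. It follows that $\dot y$ is bounded and that $\phi(y(t))$ is uniformly continuous and integrable. Barbalat's lemma gives $\phi(y)\to0$, and thus $y\to0$.

Conversely, suppose that the controller solves Problem~\ref{pr:2}. Lemma~\ref{lemma:threshold} gives $\phi(1)\geq\phi^*$. Along any solution $g$ is bounded, so $-\dot y\leq Cy$, and
\begin{equation*}
\int_{y(T)}^{y(0)}\frac{\phi(r)}{r}\,dr=\int_0^T\phi(y)\frac{-\dot y}{y}\,dt\leq C\ln\frac{\bar g}{g(0)} .
\end{equation*}
Letting $T\to\infty$ proves the second condition.
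\end{proof}

\begin{remark}
The sufficient conditions of \cite[Theorem 3]{Zino2025} require $\phi$ to behave like a positive power at $0$, and they imply \eqref{eq:dini}. The exact condition also admits, for instance, rates that vanish like $|\ln r|^{-2}$.
\end{remark}

\section{Set-point Regulation Problem}\label{sec:setpoint}

We fix $\bar y\in(0,1)$ and return to general payoff functions. A vertex of $[0,1]^N$ is a state in which every community is unanimous, and it is an equilibrium for every value of the gain. The vertices that lie on the target form the finite, possibly empty, set
\begin{equation*}
\mathcal V=\Big\{v\in\{0,1\}^N:\ \sum_im_iv_i=\bar y\Big\}.
\end{equation*}
We call them \emph{polarized states}. They arise, for example, when $\bar y=1/2$ and there are two communities of equal size.

\begin{assumption}\label{a:channel}
There is $\eta>0$ such that $h_i(x)\geq\eta x_i(1-x_i)$ on $[0,1]^N$ for all $i$. Moreover, $h_i(v)>0$ for all $i$ and all $v\in\mathcal V$.
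\end{assumption}

The flat channel always satisfies Assumption~\ref{a:channel}. On a network with self-loops, the single-entry channel satisfies its first part, since $\xi_i\geq W_{ii}x_i$. It satisfies the second part if $\bar y$ is not the total mass of a set of communities, which excludes at most $2^N-2$ targets. It also does so for every target if all entries of $W$ are positive.

\subsection{Arbitrary games}

For interior $x$, we define weights and a weighted average by
\begin{equation*}
\mu_i=m_i\lambda_ix_i(1-x_i),\qquad \mu=\sum_i\mu_i,\qquad \avg{f}=\frac1\mu\sum_i\mu_if_i,
\end{equation*}
and we average any other vector in the same way. Products of vectors are taken entrywise. Then
\begin{equation}\label{eq:error}
\dot e=\mu\avg{h}(g-g^*),\qquad g^*:=-\avg{f}/\avg{h},
\end{equation}
and differentiating $u$ in \eqref{eq:controller} gives
\begin{equation}\label{eq:udot}
\dot u=-\kappa e-2\kappa^2|e|e-\kappa^2\dot e .
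\end{equation}

The factor $\mu$ vanishes at the polarized states. The next lemma shows that it vanishes no faster than the error. Fix $\Delta>0$ so small that the only vertices in
\begin{equation*}
\mathcal T=\{x\in[0,1]^N:|e|\leq\Delta\}
\end{equation*}
are those of $\mathcal V$. For $\varepsilon>0$, let $\mathcal T_\varepsilon$ be the set of $x\in\mathcal T$ with $\|x-v\|\geq\varepsilon$ for all $v\in\mathcal V$.

\begin{lemma}\label{lemma:tube}
Under Assumption~\ref{a:channel}, $\mu$ and $\mu\avg{h}$ are bounded away from zero on each $\mathcal T_\varepsilon$. Moreover, there is $\sigma>0$ such that
\begin{equation}\label{eq:tube}
\mu\geq\sigma|e|,\qquad\avg{h}\geq\sigma,\qquad|g^*|\leq F/\sigma\qquad\text{on }\mathcal T\cap(0,1)^N .
\end{equation}
\end{lemma}
\begin{proof}
The set $\mathcal T_\varepsilon$ is compact and contains no vertex. On it, the continuous functions $\mu$ and $\mu\avg{h}\geq\eta\sum_i\mu_ix_i(1-x_i)$ are positive. This proves the first claim, and also the first two bounds of \eqref{eq:tube} on any fixed $\mathcal T_\varepsilon$.

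Now choose $\varepsilon\leq1/2$ so small that $h_i(x)\geq h_i(v)/2$ for all $i$ whenever $v\in\mathcal V$ and $\|x-v\|<\varepsilon$. At such points, $\avg{h}\geq\min_ih_i(v)/2$ and
\begin{equation*}
\mu\geq\tfrac12\big(\min_i\lambda_i\big)\sum_im_i|x_i-v_i|\geq\tfrac12\big(\min_i\lambda_i\big)|e| .
\end{equation*}
The third bound follows from the second.
\end{proof}

\begin{theorem}\label{th:regulation}
Let Assumption~\ref{a:channel} hold, and apply the controller in \eqref{eq:controller}. From every interior initial condition, $y(t)\to\bar y$, and $g$ and $w$ are bounded. Moreover, $\kappa(t)^2\leq C(1+t)$ and
\begin{equation}\label{eq:cumulative}
\int_0^T|y(t)-\bar y|\,dt\leq\tfrac12\ln(1+T)+C\qquad\text{for all }T\geq0.
\end{equation}
If $\kappa$ is bounded, then $|y-\bar y|$ is integrable and $g$ converges.
\end{theorem}
\begin{proof}
Observe that $\int_0^T|e|\,dt=\ln\big(\kappa(T)/\kappa(0)\big)$. If $\kappa$ is bounded, then $|e|$ and $|\dot w|$ are integrable, so $w$ converges and $g$ is bounded. Then $\dot e$ is bounded, Barbalat's lemma gives $e\to0$, and $g=\sinh(w-\kappa^2e)$ converges. All claims hold in this case. We assume from now on that $\kappa\to\infty$.

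\emph{Step 1: $|e|\leq\Delta/4$ at arbitrarily large times.} Otherwise, by continuity, either $e>\Delta/4$ for all large $t$ or $e<-\Delta/4$ for all large $t$. Exchanging the two actions maps one case to the other, so we consider the first. Then $\kappa$ grows exponentially and, by Lemma~\ref{lemma:posed}, $u\leq-\kappa$ for large $t$. Hence $-g\geq\sinh\kappa$ grows faster than every exponential. By \eqref{eq:logit},
\begin{equation}\label{eq:reach}
\dot z_i\leq\lambda_i\big(F-\eta|g|x_i(1-x_i)\big)
\end{equation}
for large $t$. In particular $\dot z_i\leq\lambda_iF$, so that $1-x_i\geq c\exp(-\lambda_iFt)$ and $|g|(1-x_i)\to\infty$. For large $t$, \eqref{eq:reach} therefore gives $\dot z_i\leq-1$ whenever $x_i\geq\bar y$. Eventually $x_i\leq\bar y$ for all $i$, which contradicts $e>0$.

\emph{Step 2: the solution is trapped in $\mathcal T$.} Let $U=F/\sigma+3/\sigma^2$. While $x\in\mathcal T$, the sum of the first two terms in \eqref{eq:udot} has absolute value at most
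\begin{equation*}
3\kappa^2|e|\leq3\kappa^2\mu\avg{h}/\sigma^2 .
\end{equation*}
If $u\geq U$, then $g-g^*\geq u-F/\sigma\geq3/\sigma^2$, and Eqs.~(\ref{eq:error})--(\ref{eq:udot}) give $\dot u\leq0$. Likewise, $u\leq-U$ implies $\dot u\geq0$.

Take a time $t_0$ with $|e(t_0)|\leq\Delta/4$, and let $R=\max\{U,|u(t_0)|,|w(t_0)|\}$. By Step 1, we can take $t_0$ so large that
\begin{equation*}
R\leq U+|w(0)|+\kappa(t_0)+\kappa(t_0)^2\Delta/4<\kappa(t_0)^2\Delta/2 .
\end{equation*}
As long as $x$ stays in $\mathcal T$ after $t_0$, we have $|u|\leq R$. Since $\dot w=(u-w)/\kappa$, we also have $|w|\leq R$. Therefore
\begin{equation*}
|e|=|w-u|/\kappa^2\leq2R/\kappa^2<\Delta,
\end{equation*}
and $x$ never leaves $\mathcal T$. It follows that $u$ and $w$ are bounded and that $e\to0$. Finally, $\frac{d}{dt}\kappa^2=2\kappa^2|e|\leq4R$ after $t_0$, which gives the bound on $\kappa$ and \eqref{eq:cumulative}.
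\end{proof}

\begin{remark}
Apart from the existence of solutions, the proof uses only the bound $|f_i|\leq F$. Theorem~\ref{th:regulation} thus remains true if bounded continuous functions of time are added to the payoffs.
\end{remark}

\subsection{Reciprocal games}

Convergence of the gain depends on the unobserved motion of the communities. The following condition makes that motion gradient-like when $y$ is held constant.

\begin{assumption}[Reciprocity]\label{a:reciprocity}
There is a function $\Psi$, real analytic on a neighborhood of $[0,1]^N$, such that $\psi_i:=m_i^{-1}\partial\Psi/\partial x_i$ satisfies
\begin{equation}\label{eq:reciprocity}
f_ih_j-f_jh_i=\psi_i-\psi_j\qquad\text{on }[0,1]^N,\text{ for all }i,j .
\end{equation}
\end{assumption}

The designer does not need to know $\Psi$. We do not require it to be concave, and equilibria need not be isolated. The following is our main result.

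\begin{theorem}\label{th:main}
Under Assumptions~\ref{a:channel} and~\ref{a:reciprocity}, the controller in \eqref{eq:controller} solves Problem~\ref{pr:3}. Moreover, from every interior initial condition:
\begin{enumerate}
\item every limit point of $x(t)$ is an equilibrium of \eqref{eq:replicator} with the constant gain $\bar g=\lim_{t\to\infty}g(t)$; and
\item $\kappa$ is bounded, except possibly when $x(t)$ converges to a state $v\in\mathcal V$ at which $f_i(v)/h_i(v)=f_j(v)/h_j(v)$ for some $i,j$ with $v_i\neq v_j$.
\end{enumerate}
\end{theorem}

We use the {\L}ojasiewicz inequality~\cite{Lojasiewicz1963} in the following form, which follows from the local one by compactness. Let $\Lambda$ be real analytic near a compact set and let $\ell\in\mathbb R$. Then there are $\vartheta\in[3/4,1)$ and $C$ such that $|\Lambda-\ell|^\vartheta\leq C\|\nabla\Lambda\|$ at all points of the set where $|\Lambda-\ell|$ is sufficiently small.

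\begin{proof}
By Theorem~\ref{th:regulation}, $e\to0$ and $u$, $w$, and $g$ are bounded. We consider only times after which $x$ stays in $\mathcal T$. Step 1 derives an energy identity, and Step 2 treats bounded $\kappa$. Steps 3 and 4 show that $\kappa$ can diverge only if $x$ converges to a polarized state, and Step 5 treats that case.

\emph{Step 1: an energy identity.} Averaging \eqref{eq:reciprocity} over $j$ gives $f_i+g^*h_i=(\psi_i-\avg{\psi})/\avg{h}$. Together with \eqref{eq:error}, this yields
\begin{equation}\label{eq:split}
m_i\dot x_i=\mu_i\frac{\psi_i-\avg{\psi}}{\avg{h}}+\frac{\mu_ih_i}{\mu\avg{h}}\,\dot e .
\end{equation}
Define the bounded quantities
\begin{equation*}
Z=\Big(\sum_i\mu_i(\psi_i-\avg{\psi})^2\Big)^{1/2},\qquad \rho=\frac{\avg{\psi h}}{\avg{h}},\qquad L=\Psi-\rho e .
\end{equation*}
Multiplying \eqref{eq:split} by $\psi_i$ and summing gives $\dot\Psi=Z^2/\avg{h}+\rho\dot e$. From this and \eqref{eq:split},
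\begin{equation}\label{eq:energy}
\dot L=Z^2/\avg{h}-\dot\rho\,e,\qquad\|\dot x\|\leq C(Z+|\dot e|).
\end{equation}

\emph{Step 2: bounded $\kappa$.} By Theorem~\ref{th:regulation}, $g$ converges and $|e|$ is integrable. Since $|\dot\mu_i|\leq C\mu_i$, the ratios $\mu_i/\mu$ have bounded time derivatives. As $\avg{h}\geq\sigma$, so do $\rho$ and $Z^2$. Integrating \eqref{eq:energy} shows that $Z^2$ is integrable, and Barbalat's lemma gives $Z\to0$. By \eqref{eq:udot}, $\dot g$ is bounded, so $\dot e=\sum_i\mu_i(f_i+gh_i)$ has a bounded derivative. Since $e$ converges, Barbalat's lemma gives $\dot e\to0$. Hence $\dot x\to0$, which proves the theorem in this case.

In the remaining steps we assume that $\kappa\to\infty$.

\emph{Step 3: a Lyapunov function away from $\mathcal V$.} Let
\begin{equation*}
u^*=\arsinh g^*,\qquad s=u-u^*,\qquad p=\kappa^2e=w-u,\qquad q=|p|\kappa^{-3/2}.
\end{equation*}
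These quantities are bounded, and $q=2\frac{d}{dt}\sqrt\kappa$. Define
\begin{equation*}
Q=\tfrac12(p+s)^2+\tfrac12s^2,\qquad E=L-Q/\kappa^2,\qquad D=(Z^2+q^2+s^2)^{1/2}.
\end{equation*}
Note that both $L-\Psi$ and $E-\Psi$ tend to zero.

Fix $\varepsilon>0$, and consider times at which $x\in\mathcal T_\varepsilon$. In this step and the next, constants may depend on $\varepsilon$. By \eqref{eq:error} and Lemma~\ref{lemma:tube}, we have $s\dot e\geq cs^2$ and $|\dot e|\leq C|s|$. By the same lemma, $u^*$ and $\rho$ are continuously differentiable functions of $x$ near the compact set $\mathcal T_\varepsilon$. Hence
\begin{equation}\label{eq:speed}
\|\dot x\|+|\dot u^*|+|\dot\rho|\leq C(Z+|s|).
\end{equation}
Since $p+s=w-u^*$, Eqs.~(\ref{eq:controller}) and~(\ref{eq:udot}) give
\begin{equation*}
\frac{d}{dt}(p+s)=-\frac p\kappa-\dot u^*,\qquad
\dot s=-\frac p\kappa-\frac{2|p|p}{\kappa^2}-\kappa^2\dot e-\dot u^* .
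\end{equation*}
Using the boundedness of $p$, we obtain
\begin{align*}
\dot Q&=-\frac{p^2}{\kappa}-\kappa^2s\dot e-\frac{2ps}{\kappa}-\frac{2|p|ps}{\kappa^2}-(p+2s)\dot u^*\\
&\leq-\frac{p^2}{\kappa}-c\kappa^2s^2+C(|p|+|s|)(Z+|s|).
\end{align*}
As $\kappa$ is nondecreasing, $\dot E\geq\dot L-\dot Q/\kappa^2$. With Eqs.~(\ref{eq:energy})--(\ref{eq:speed}), this gives
\begin{equation*}
\dot E\geq cZ^2+q^2+cs^2-C\kappa^{-2}(|p|+|s|)(Z+|s|).
\end{equation*}
Because $\kappa^{-2}|p|=\kappa^{-1/2}q$, the subtracted term is at most $C\kappa^{-1/2}D^2$. Thus there is a time $T_\varepsilon$ such that
\begin{equation}\label{eq:lyapunov}
\dot E\geq cD^2\qquad\text{whenever }t\geq T_\varepsilon\text{ and }x(t)\in\mathcal T_\varepsilon .
\end{equation}

\emph{Step 4: $x$ converges to a polarized state.} We first show that $\Psi(x(t))$ converges. If not, choose $\ell_1<\ell_2$ strictly between its lower and upper limits, such that $[\ell_1,\ell_2]$ avoids the finite set $\Psi(\mathcal V)$. There are arbitrarily late time intervals on which $\Psi$ goes from $\ell_2$ to $\ell_1$ without leaving $[\ell_1,\ell_2]$. On all of them, $x$ lies in one fixed set $\mathcal T_\varepsilon$. This contradicts \eqref{eq:lyapunov}, because $E-\Psi\to0$. So $\Psi$, $L$, and $E$ have a common limit $\ell$.

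Write $x_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$, and consider the analytic function
\begin{equation*}
\Lambda(\theta,r)=\Psi(x(\theta))-r\Big(\sum_im_i\sin^2\theta_i-\bar y\Big).
\end{equation*}
Along the solution, $(\theta,\rho)$ stays in a compact set and $L=\Lambda(\theta,\rho)$. At this point, $|\partial\Lambda/\partial r|=|e|\leq q$ and $\partial\Lambda/\partial\theta_i=2m_i\sqrt{x_i(1-x_i)}\,(\psi_i-\rho)$. Since $\rho-\avg{\psi}=\avg{(\psi-\avg{\psi})h}/\avg{h}$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_i\mu_i(\psi_i-\rho)^2=Z^2+\mu(\rho-\avg{\psi})^2\leq CZ^2 .
\end{equation*}
Therefore $\|\nabla\Lambda\|\leq CD$, and $|L-\ell|^\vartheta\leq CD$ for large $t$, with $\vartheta\in[3/4,1)$. Furthermore, since $p$ and $s$ are bounded,
\begin{equation*}
Q/\kappa^2\leq C\big(|p|^{2/3}q^{4/3}+s^2\big)\leq CD^{4/3}.
\end{equation*}
For large $t$ we have $Q/\kappa^2\leq1$, so $(Q/\kappa^2)^\vartheta\leq(Q/\kappa^2)^{3/4}\leq CD$. Enlarging $T_\varepsilon$ if needed, we conclude that
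\begin{equation}\label{eq:loja}
|E-\ell|^\vartheta\leq CD\qquad\text{for }t\geq T_\varepsilon .
\end{equation}

Let $[t_1,t_2]$ be an interval with $t_1\geq T_\varepsilon$ on which $x\in\mathcal T_\varepsilon$. Wherever $E\neq\ell$, Eqs.~(\ref{eq:lyapunov})--(\ref{eq:loja}) give
\begin{equation*}
\frac{d}{dt}\Big(\sgn(E-\ell)|E-\ell|^{1-\vartheta}\Big)=(1-\vartheta)\frac{\dot E}{|E-\ell|^\vartheta}\geq cD .
\end{equation*}
Since $E$ is nondecreasing on $[t_1,t_2]$, the times with $E=\ell$ form an interval, possibly empty, and $D=0$ in its interior by \eqref{eq:lyapunov}. We integrate, and use \eqref{eq:speed} and $q=2\frac{d}{dt}\sqrt\kappa$, to get
\begin{equation}\label{eq:length}
\int_{t_1}^{t_2}\|\dot x\|\,dt+\sqrt{\kappa(t_2)}-\sqrt{\kappa(t_1)}\leq C\sup_{t\geq t_1}|E(t)-\ell|^{1-\vartheta}.
\end{equation}

As $\kappa\to\infty$, \eqref{eq:length} shows that $x$ cannot remain in $\mathcal T_\varepsilon$ from some time on. So $\mathcal V$ is nonempty, and $x$ is within $\varepsilon$ of $\mathcal V$ at arbitrarily large times. Again by \eqref{eq:length}, the length of an excursion into $\mathcal T_\varepsilon$ tends to zero as its starting time grows. Hence the upper limit of the distance from $x(t)$ to $\mathcal V$ is at most $\varepsilon$. Since $\varepsilon$ is arbitrary and $\mathcal V$ is finite, $x(t)$ converges to some $v\in\mathcal V$.

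\emph{Step 5: the gain near a polarized state.} Let $\tau_i=-f_i(v)/h_i(v)$ and $\zeta_i=z_i/(\lambda_ih_i(v))$. Since $g$ is bounded, \eqref{eq:logit} gives
\begin{equation}\label{eq:zeta}
\dot\zeta_i=g-\tau_i+o(1).
\end{equation}
Both values $0$ and $1$ occur among the $v_i$, because $0<\bar y<1$. If $v_i=1$ and $v_j=0$, then $\zeta_i-\zeta_j\to+\infty$, while its derivative tends to $\tau_j-\tau_i$. Thus
\begin{equation*}
\tau^-:=\max_{i:\,v_i=1}\tau_i\ \leq\ \tau^+:=\min_{j:\,v_j=0}\tau_j .
\end{equation*}

Suppose that $\tau^-<\tau^+$, and choose $\tau$ strictly between them. Let
\begin{equation*}
H=\sum_i\frac{m_i|x_i-v_i|}{\lambda_ih_i(v)} .
\end{equation*}
We have $e=\sum_im_i(x_i-v_i)$, and $x_i-v_i$ and $\tau-\tau_i$ have opposite signs for every $i$. Hence, for large $t$,
\begin{equation*}
\dot H=\sum_im_i(x_i-v_i)\big(g-\tau_i+o(1)\big)\leq e(g-\tau)-cH .
\end{equation*}
Also, $e(g-\sinh w)\leq0$, because $g=\sinh(w-\kappa^2e)$. It follows that, for large $t$,
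\begin{equation*}
\frac{d}{dt}\big(\kappa H+\cosh w-\tau w\big)\leq(|e|-c)\kappa H+\kappa e(g-\sinh w)\leq-\frac c2\kappa H .
\end{equation*}
The differentiated function is bounded below, so $\kappa H$ is integrable. But $\dot\kappa=\kappa|e|\leq C\kappa H$, which contradicts $\kappa\to\infty$. Therefore $\tau^-=\tau^+=:\tau$, and item 2 is proved.

We finally show that $g\to\tau$. Consider $i$ with $\tau_i\neq\tau$, and choose $k$ with $v_k=v_i$ and $\tau_k=\tau$. By \eqref{eq:zeta}, $\dot\zeta_i-\dot\zeta_k\to\tau-\tau_i$. This limit is positive if $v_i=1$, in which case $\zeta_k\to+\infty$. It is negative if $v_i=0$, in which case $\zeta_k\to-\infty$. In both cases $|\zeta_i|\geq ct$ for large $t$, so $\mu_i$ decays exponentially. Consequently,
\begin{equation*}
\dot e=\sum_i\mu_ih_i\big(g-\tau_i+o(1)\big)=\mu\avg{h}\big(g-\tau+o(1)\big)+O(\exp(-ct)).
\end{equation*}
Set $\gamma=\kappa^2\mu\avg{h}$. By Lemma~\ref{lemma:tube}, $\gamma\geq\sigma^2\kappa^2|e|\geq\sigma^2\dot\kappa$. Hence $\gamma$ has infinite integral, and $\kappa|e|+2\kappa^2e^2=o(\gamma)$. Since $\kappa^2\leq C(1+t)$, \eqref{eq:udot} becomes
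\begin{equation*}
\dot u=-\gamma\big(\sinh u-\tau+o(1)\big)+O\big(t\exp(-ct)\big).
\end{equation*}
Here $\sinh u-\tau$ equals $u-\arsinh\tau$ times a continuous factor that is at least $1$, and the last term is integrable. The variation of constants formula gives $u\to\arsinh\tau$, that is, $g\to\tau$. The vertex $v$ is an equilibrium for every gain, so item 1 holds as well.
\end{proof}

\begin{corollary}\label{cor:cases}
For arbitrary masses and revision rates, the controller in \eqref{eq:controller} solves Problem~\ref{pr:3} in each of the following cases.
\begin{enumerate}
\item The channel is flat, $\bar y\in(0,1)$ is arbitrary, and the game has an analytic potential, that is, $m_if_i=\partial\Psi/\partial x_i$ for all $i$. This includes network matrix games on undirected networks in which $\alpha_i-\beta_i$ does not depend on $i$.
\item The channel is single-entry, all communities share one payoff matrix, and the network is undirected with self-loops. In addition, either $\bar y$ is not the total mass of a set of communities or all entries of $W$ are positive.
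\item The channel is flat or single-entry, the network is well mixed, and the payoff matrices and $\bar y\in(0,1)$ are arbitrary.
\item The channel is flat, $N=2$, and the network, the payoff matrices, and $\bar y\in(0,1)$ are arbitrary.
\end{enumerate}
\end{corollary}
\begin{proof}
Assumption~\ref{a:channel} holds by the discussion that follows it, so we check \eqref{eq:reciprocity}. On an undirected network, $P(x)=\frac12\sum_{i,j}m_iW_{ij}x_ix_j$ satisfies $\partial P/\partial x_i=m_i\xi_i$.

In case 1, $\psi_i=f_i$ and $h_i=1$. For the network matrix games mentioned there, take $\Psi=\sum_im_i\beta_ix_i+(\alpha_1-\beta_1)P$. In case 2, $f_i\xi_j-f_j\xi_i=\beta_1(\xi_j-\xi_i)$, so take $\Psi=-\beta_1P$. In case 3, each $f_i$ is a polynomial in $y$, and all $h_i$ equal the same function $h$, which is $1$ or $y$. For $\Psi=h\sum_km_kf_kx_k$, the difference $\psi_i-hf_i$ does not depend on $i$, as required. In case 4, take for $\Psi$ a polynomial whose derivative along the constant vector $(1/m_1,-1/m_2)$ is $f_1-f_2$.
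\end{proof}

\begin{remark}
Case 3 with $N=1$ solves the set-point problem of~\cite{Zino2025} for every $2\times2$ game and every mixed target, with one entry raised at a time. Here $\mathcal V$ is empty, so $\kappa$ is bounded, and $\bar g=-\alpha_1-\beta_1(1-\bar y)/\bar y$. For the games and targets of \cite[Theorems 4--5]{Zino2025}, this is the same steady-state incentive on the same entry. Our controller has two internal variables instead of one and may use either entry of the first column. In return, it covers coordination games and needs to know neither the class of the game nor the position of its mixed equilibrium.
\end{remark}

\begin{remark}
The fast growth of $\sinh$ is used only in Step 1 of Theorem~\ref{th:regulation}, to overcome channels that vanish on the boundary. With the flat channel, one may take $g=u$. Then \eqref{eq:reach} is replaced by $\dot z_i\leq\lambda_i(F-|g|)$, and the rest of both proofs holds with $\sinh$ replaced by the identity and $\cosh w$ by $w^2/2$.
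\end{remark}

\subsection{An impossibility result for directed networks}

Without reciprocity, Theorem~\ref{th:regulation} still gives a bounded gain. We now show that convergence can be out of reach for every controller, even one that knows the game and observes each community. By case 4 of Corollary~\ref{cor:cases}, no network matrix game with the flat channel gives such an example with two communities.

\begin{proposition}\label{prop:impossible}
Let $N=3$, $m_i=1/3$, $\lambda_i=1$, and $W_{i,i+1}=1$, with indices modulo $3$. Let all communities play the minority game $a_i=d_i=0$, $b_i=c_i=1$, and use the flat channel. If $x(0)$ is interior and its entries are not all equal, then there is no continuous gain $g(t)$ with a finite limit for which $y(t)\to1/2$.
\end{proposition}
\begin{proof}
In the variables $\nu_i=2x_i-1$, \eqref{eq:replicator} is
\begin{equation}\label{eq:triangle}
\dot\nu_i=\tfrac12(1-\nu_i^2)(g-\nu_{i+1}).
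\end{equation}
Suppose that $g\to\bar g$ and $y\to1/2$. The limit set $\Omega$ of a bounded solution of an asymptotically autonomous equation is nonempty, compact, connected, and invariant under the limit equation~\cite{Markus1956}. Here the limit equation is \eqref{eq:triangle} with $g=\bar g$. Moreover, $\Omega$ lies in the plane $\sum_i\nu_i=0$, which contains no vertex of $[-1,1]^3$.

Assume first that $\bar g\geq1$. In the limit equation, $\dot\nu_i\geq0$ for all $i$, so $\Omega$ consists of equilibria. Any of them has $|\nu_i|<1$ for some $i$. This forces $\nu_{i+1}=\bar g=1$ and $|\nu_{i-1}|=1$, and hence $(\nu_{i-1},\nu_i,\nu_{i+1})=(-1,0,1)$. Since $\Omega$ is connected, $\nu(t)$ converges to one of these three points. But then $g-\nu_i\to1$, so $\nu_{i-1}$ is eventually increasing and cannot tend to $-1$. The case $\bar g\leq-1$ is symmetric.

Thus $|\bar g|<1$. If an orbit in $\Omega$ had $|\nu_i|=1$, then $\nu_{i-1}$, and in turn $\nu_{i-2}$, would converge to $1$ or $-1$ along it, and $\Omega$ would contain a vertex. So $\Omega\subset(-1,1)^3$. Along orbits in $\Omega$, the function $J=-\sum_i\ln(1-\nu_i^2)$ satisfies
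\begin{equation*}
\dot J=\sum_i\nu_i(\bar g-\nu_{i+1})=\tfrac12\sum_i\nu_i^2 .
\end{equation*}
A maximizer of $J$ on $\Omega$ must therefore be the origin. Since $J>0$ elsewhere, $\Omega=\{\mathbf 0\}$.

Finally, the differences $\chi_i=\nu_i-\nu_{i+1}$ sum to zero and satisfy
\begin{equation*}
\dot\chi_i=-\tfrac12(1-\nu_{i+1}^2)\chi_{i+1}-\tfrac12(\nu_i+\nu_{i+1})(g-\nu_{i+1})\chi_i .
\end{equation*}
This system is linear in $\chi$ and $\chi(0)\neq\mathbf 0$, so $\chi$ never vanishes. As $\nu\to\mathbf 0$, it gives $\frac{d}{dt}\sum_i\chi_i^2=\big(\frac12+o(1)\big)\sum_i\chi_i^2$. This contradicts $\chi\to\mathbf 0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied equilibrium selection in two-action games on networks when only the overall fraction of adopters is measured and one gain is applied to everybody. On strongly connected networks with self-loops, we replaced the sufficient conditions of~\cite{Zino2025} for the conformity gain controller by exact ones, under the same sign requirements on the adaptation rate. For mixed targets, one game-independent controller achieves regulation with a bounded gain under Assumption~\ref{a:channel}, and the gain converges if the game is also reciprocal. This includes the coordination games left open in~\cite{Zino2025}. On directed networks, convergence of the gain can be impossible.

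Several questions remain. First, Theorem~\ref{th:main} shows that the communities approach a set of equilibria, but we have not shown that they always converge to a single one. We also do not know whether $\kappa$ can actually diverge in the exceptional case of item 2. Second, our results are asymptotic. The transient gain may be large, and its optimization, together with robustness to measurement noise, deserves a separate study. Third, it would be interesting to extend the analysis to more actions and to other revision protocols.

\end{document}
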